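\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\def\x{{\bf x}}
\def\R{\mathbb{R}}

\title{SPSE: A Universal Set Encoding Mechanism\\ with $(2d-1)N$ Pooled Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sum pooling is the standard way to encode the neighbors of a graph node or the points of a cloud. It can approximate every continuous function that is invariant to permutations within groups of inputs. For a group of $N$ vectors in dimension $d\ge 3$, the published guarantees use about $2dN$ pooled features, which is the number given by counting dimensions. We construct a signed power sum encoder (SPSE) that 1) is universal with only $(2d-1)N$ features per group, 2) is given by an explicit formula that depends on the target function only through a resolution parameter, and 3) extends to inputs of intrinsic dimension $d$ on cylinders and on manifolds with boundary. For every $d$ and $N$ we exhibit a $d$-dimensional cylinder on which $(2d-1)N$ is the exact minimum as soon as there are two groups. On cubes of dimension $3$, $4$ and $2^s+1$, the bound is within $N+O(d\log N)$ of the minimum.
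\end{abstract}

\section{Introduction}\label{sec:introduction}

Learning on graphs and point clouds requires functions whose inputs come in unordered groups, such as the neighbors of a node sorted by type. \citet{gui2018} proved that every continuous function of $K$ unordered groups of scalars can be uniformly approximated on a compact set by
\begin{align}
h\left(\sum_{n=1}^{N_1} g_1(x_{1,n}),\ \sum_{n=1}^{N_2} g_2(x_{2,n}),\ \cdots,\ \sum_{n=1}^{N_K} g_K(x_{K,n})\right).
\label{eq:model}
\end{align}
The bottleneck of this model is the output dimension $m_k$ of the encoder $g_k$, called the \emph{latent dimension}. For $N$ scalars its optimal value is $N$ \citep{wagstaff2022}. For $N$ vectors in $\R^d$ it is known to lie between $d(N-1)$ \citep{syed2026} and about $2dN$ \citep{dym2025,amir2023,tabaghi2024}.

The value $2dN$ is a natural barrier, because it is the dimension of the space of pairs of inputs that the encoder has to tell apart. Indeed, some $d$-dimensional input domains do require $2dN$ features (Theorem~\ref{thm:cylinder}). In this work we show that Euclidean inputs do not. We construct the Signed Power Sum Encoder (SPSE), which
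\begin{itemize}
\item makes \eqref{eq:model} universal with $(2d-1)N$ features for a group of $N$ vectors in $\R^d$, for instance with $5N$ instead of $6N$ features for clouds in $\R^3$;
\item achieves the same count, whatever the ambient dimension, on $d$-dimensional cylinders and on proper compact subsets of connected $d$-manifolds;
\item is exactly optimal on this class of domains, for every $d$ and $N$, when $K\ge2$.
\end{itemize}
To our knowledge, no bound with a coefficient of $N$ below $2d$ was known for any $d\ge3$.

The main difficulty is continuity. After rounding $d-1$ of its coordinates, a vector can be stored in one real number, and $N$ real numbers are determined by $N$ power sums. However, the stored number jumps whenever the vector crosses the wall of a cell. We carry out each jump continuously, by sending a pair of atoms with weights $-1$ and $+1$ along the line: the first cancels the old position and the second takes its place. At most $d-1$ pairs are under way at once, so each vector uses at most $2d-1$ atoms. The decoder reads the line through almost periodic functions, which barely notice a travelling pair.

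\section{Related Work}\label{sec:related}

Results on sum pooling differ in the kind of inputs they allow and in the number of features they use. We review them from this point of view, for one group of $N$ elements in $\R^d$.

\paragraph{Power Sums for Set Functions}
\citet{zaheer2017} encoded scalars by their powers, and \citet[Theorem~3.1]{gui2018} extended this to several groups, with $m_k=N_k$. Vector inputs were treated by \citet{gui2019}. Using all multisymmetric power sums takes $\binom{N+d}{d}-1$ features, and \citet{wang2024} gave constructions of width polynomial in $N$ and $d$. Approximation rates in terms of network size were obtained by \citet{siegel2026}.

\paragraph{Dimension Counting for Set Encoders}
\citet{dym2025} showed that $2dN+1$ generic features separate all multisets, and \citet{amir2023} realized this number by shallow networks. \citet{tabaghi2024} give a model with $2dN$ features. The plane is a classical exception, where the $N$ complex power sums give $2N$ real features.

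\paragraph{Topological Obstructions to Small Encoders}
\citet{wagstaff2022} proved that $N$ features are necessary for approximation when $d=1$. \citet{syed2026} proved the lower bound $d(N-1)$, and list the optimal value as an open problem. Both arguments use the Borsuk--Ulam theorem. Related obstructions are known for products of graphs \citep{skopenkov2003} and for regular and skew embeddings \citep{chisholm1979,blz2016,bcclz2021}.

\medskip
Our encoder keeps the power sums of \citet{zaheer2017} and \citet{gui2018}, but applies them to signed atoms. Several of its ingredients are old. Reading a function of many variables through a few real numbers is the idea of \citet{kolmogorov1957}. Rounding all coordinates with a common threshold is the device behind the extension of \citet{lovasz1983}. Particles that are created and annihilated in pairs are familiar in topology \citep{mcduff1975}, and our decoder uses Kronecker's winding line on a torus.

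\section{A Universal Set Function Model based on Signed Power Sums}

We first describe the admissible inputs and state the main theorem. We then give the encoder explicitly.

\subsection{A universal model with fewer features}

Let the elements of the $k$-th group range over a compact subset $E_k$ of some Euclidean space. Let $X\subset E_1^{N_1}\times\cdots\times E_K^{N_K}$ be compact and closed under permutations within each group. A function on $X$ is \emph{partially permutation invariant} if these permutations do not change its value. We call $(m_1,\dots,m_K)$ \emph{universal} for $X$ if every continuous partially permutation invariant $f:X\to\R$ is a uniform limit of functions \eqref{eq:model} with continuous $h$ and continuous $g_k:E_k\to\R^{m_k}$.

\begin{definition}
A compact set $E$ is \emph{$d$-cylindrical} if it is homeomorphic to a subset of $[0,1]\times B$ for some compact metric space $B$ of covering dimension at most $d-1$.
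\end{definition}

Every compact subset of $\R^d$ is $d$-cylindrical. So is every proper compact subset of a connected smooth $d$-manifold (Lemma~\ref{lem:manifold}). The following theorem is our main result. Its proof is in the Supplemental Material.

\begin{theorem}\label{thm:main}
Suppose that $E_k$ is $d_k$-cylindrical for every $k$, for example that $E_k\subset\R^{d_k}$, and set
\[
m_k=(2d_k-1)N_k .
\]
For every continuous partially permutation invariant $f:X\to\R$ and every $\epsilon>0$, there are polynomial maps $g_k:E_k\to\R^{m_k}$ and a polynomial $h$ such that
\[
\sup_{\x\in X}\left|f(\x)-h\left(\sum_{n=1}^{N_1} g_1(x_{1,n}),\ \cdots,\ \sum_{n=1}^{N_K} g_K(x_{K,n})\right)\right|<\epsilon .
\]
\end{theorem}

For scalar inputs this is the theorem of \citet{gui2018}. For $K=1$ and $E_1=[0,1]^d$ it gives $M_{\rm univ}(d,N,1)\le(2d-1)N$ in the notation of \citet{syed2026}. The conclusion is stable under small uniform perturbations of $h$ and the $g_k$, so neural networks may replace the polynomials.

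\subsection{The encoder}\label{sec:encoder}

We describe one group and drop the index $k$. By the Menger--N\"obeling theorem \citep{hw1941}, $B$ embeds in some $\R^p$. After a homeomorphism we may therefore assume
\begin{align}
E\subset[\tfrac14,\tfrac34]\times B,\qquad B\subset[\tfrac14,\tfrac34]^p,\qquad \dim B\le d-1 .
\label{eq:normal}
\end{align}
For $E\subset\R^d$ an affine rescaling suffices, with $p=d-1$. We write $x=(y,w)$, where $y$ is the first coordinate.

Fix an integer resolution $M\ge8$. Choose a continuous map $v:B\to\R^p$ such that, for all $w\in B$,
\begin{align}
\|v(w)-Mw\|_\infty\le1\quad\text{and at most $d-1$ coordinates of $v(w)$ are not integers.}
\label{eq:v}
\end{align}
If $p=d-1$ we take $v(w)=Mw$. In general such a map is provided by Lemma~\ref{lem:skeleton}. Note that $0\le v_c(w)\le M-1$ for every coordinate $c$.

A first attempt is to store $x$ in the number $y+\sum_cM^{c-1}\lfloor v_c(w)\rfloor$. Its fractional part is $y$, and its base-$M$ digits locate $w$. This number is discontinuous in $x$, so we replace it by a path that starts there and drifts into the negative half-line:
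\begin{align}
P_x(\tau)=y-M^p\tau+\sum_{c=1}^pM^{c-1}\lfloor v_c(w)+\tau\rfloor,\qquad 0\le\tau<1 .
\label{eq:path}
\end{align}
Let $J_x\subset(0,1)$ be the set of its jump times. Only the non-integer coordinates of $v(w)$ cause jumps, and each does so once. Hence $|J_x|\le d-1$. With $s_+=\max(s,0)$, the $j$-th feature of SPSE is
\begin{align}
g^{(j)}(x)=P_x(0)_+^{\,j}+\sum_{\tau\in J_x}\Big(P_x(\tau)_+^{\,j}-P_x(\tau^-)_+^{\,j}\Big),\qquad j=1,\dots,(2d-1)N .
\label{eq:spse}
\end{align}

\paragraph{Groups of a fixed size}
The map $g=(g^{(j)})_j$ is continuous. If two groups of $N$ elements have the same pooled features, then they can be matched with average displacement at most $2(d+1)/M$ (Corollary~\ref{cor:match}). Increasing $M$ thus improves the precision without adding features.

\paragraph{Groups of varying size}
The nodes of a graph have different degrees. Once $M>8(d+1)N$, the same $(2d-1)N$ features also determine the size of any group with at most $N$ elements. No separate counting feature is needed.

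\section{Comparison with Lower Bounds}

This section measures how much room is left below Theorem~\ref{thm:main}. We take $X=E_1^{N_1}\times\cdots\times E_K^{N_K}$ with every $E_k$ infinite, and assume that $(m_1,\dots,m_K)$ is universal for $X$. We fix one group and write $E,N,m$ for its data. The bounds are stated for $K\ge2$. For $K=1$ they hold with $N-1$ in place of $N$ on the right-hand sides. In both cases the encoders may depend on $f$ and on the precision.

\subsection{Comparison on cylinders}

Let $T$ be the tripod, that is, the set of vectors in $[0,1]^3$ with at most one nonzero coordinate.

\begin{theorem}\label{thm:cylinder}
\begin{enumerate}
\item[(a)] If $E$ contains a homeomorphic copy of $[0,1]\times T^{d-1}$, then $m\ge(2d-1)N$.
\item[(b)] If $E$ contains $N$ disjoint homeomorphic copies of $T^d$, then $m\ge2dN$.
\end{enumerate}
\end{theorem}

In particular, if $K\ge2$ and $E_k=[0,1]\times T^{d_k-1}$, then $(m_1,\dots,m_K)$ is universal \emph{if and only if} $m_k\ge(2d_k-1)N_k$ for all $k$. So no $m_k$ in Theorem~\ref{thm:main} can be lowered, even by one. Part (b) shows that no argument based only on the dimension of $E$ can go below $2dN$.

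\subsection{Comparison on cubes}

Let $\beta(N)$ be the number of ones in the binary expansion of $N$. The last two bounds below adapt the characteristic class method used for regular and skew embeddings \citep{chisholm1979,blz2016}.

\begin{theorem}\label{thm:cube}
If $E$ contains a homeomorphic copy of $[0,1]^d$, then $m\ge dN$. Moreover,
\[
m\ \ge\ \begin{cases}
4N-1&\text{if } d=3,\\
6N-3\beta(N)-3&\text{if } d=4,\\
(2d-2)N-(d-2)\beta(N)&\text{if } d=2^s+1,\ s\ge1 .
\end{cases}
\]
\end{theorem}

Table~\ref{tab} collects the leading terms. On cubes of dimension $d\ge3$ our bounds do not meet. In the plane, complex power sums remain better than SPSE.

\begin{table}[ht]
\centering
\caption{Coefficient of $N$ in bounds on the latent dimension, for fixed $d$ and $N\to\infty$}
\label{tab}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
Domain of the elements & Dimension count & \textbf{SPSE} & Lower bound\\
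\midrule
$[0,1]^3$ & $6$ & $\mathbf{5}$ & $4$\\
$[0,1]^4$ & $8$ & $\mathbf{7}$ & $6$\\
$[0,1]^d$, $d=2^s+1$ & $2d$ & $\mathbf{2d-1}$ & $2d-2$\\
$[0,1]\times T^{d-1}$ & $2d$ & $\mathbf{2d-1}$ & $2d-1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

Partially permutation invariant functions can be approximated with $2d-1$ pooled features per element, and this number is exact for the class of $d$-cylindrical domains. Two questions remain open for cubes of dimension $d\ge3$. The first is the optimal coefficient of $N$, which lies between $4$ and $5$ in $\R^3$. The second is whether a single injective encoder can achieve the same saving, since SPSE must be refined as the precision grows. Our results concern expressive power only. High power sums are badly conditioned, and a stable version of the encoder would be needed in practice.

\newpage
\appendix
\begin{center}
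{\Huge \bf Supplemental Material}
\end{center}
\vspace{6mm}

Part~\ref{app:upper} proves Theorem~\ref{thm:main}. For inputs in $\R^d$ the proof is elementary, and Lemmas~\ref{lem:manifold} and~\ref{lem:skeleton} may be skipped. Part~\ref{app:lower} proves the lower bounds.

\section{The Upper Bound}\label{app:upper}

The first lemma uses the space of trajectories of a flow, as studied by \citet{katz2020}.

\begin{lemma}\label{lem:manifold}
Let $E$ be a compact subset of a connected smooth $d$-manifold $\mathcal M$ without boundary. If $E\ne\mathcal M$, then $E$ is $d$-cylindrical.
\end{lemma}

\begin{proof}
Delete from $\mathcal M$ a point outside $E$. The remaining manifold has no compact component, so it carries a smooth function $t$ without critical points \citep{hirsch1961}. Choose on it a smooth vector field along which $t$ grows at unit speed, and a compact neighborhood $E'$ of $E$.

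Call two points of $E'$ equivalent if they are joined by a trajectory segment, possibly a single point, that lies in $E'$. Such segments have bounded duration, and a limit of them is again one. The relation is therefore closed, and the quotient is compact and metrizable. Let $\pi$ be the quotient map. Since $t$ is injective on each trajectory, $(t,\pi)$ embeds $E$ in $\R\times\pi(E)$.

Choose $\delta>0$ such that every trajectory starting in $E$ stays in $E'$ for time $\delta$. Then $\pi(E)$ is covered by finitely many sets $\pi(E'\cap\{t=j\delta\})$, $j\in\mathbb Z$. As $\pi$ is injective on level sets of $t$, each of these is homeomorphic to a compact subset of a $(d-1)$-manifold. A finite union of closed sets of dimension at most $d-1$ has dimension at most $d-1$ \citep{hw1941}. Hence $\dim\pi(E)\le d-1$.
\end{proof}

\begin{lemma}\label{lem:skeleton}
For $B$ as in \eqref{eq:normal}, there is a continuous map $v$ satisfying \eqref{eq:v}.
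\end{lemma}

\begin{proof}
We use the following extension theorem \citep[Theorem~VI.4]{hw1941}. If $A$ is a compact metric space with $\dim A\le i$, then every continuous map from a closed subset of $A$ to the sphere $S^i$ extends to $A$.

Start with $v(w)=Mw$, and let $j$ run down from $p$ to $d$. Suppose that $v$ maps $B$ into the $j$-skeleton of the unit cubical grid. For each closed $j$-cube $Q$, replace $v$ on $v^{-1}(Q)$ by a map into $\partial Q\cong S^{j-1}$ that agrees with $v$ on $v^{-1}(\partial Q)$. These finitely many changes fit together to a continuous map into the $(j-1)$-skeleton. Throughout, $v(w)$ stays in the smallest closed grid cube containing $Mw$. At the end it lies in the $(d-1)$-skeleton, which gives \eqref{eq:v}.
\end{proof}

\begin{definition}[Signed Atoms]
For $x\in E$ and any function $\psi:\R\to\R$, let
\[
\kappa_x(\psi)=\psi(P_x(0))+\sum_{\tau\in J_x}\Big(\psi(P_x(\tau))-\psi(P_x(\tau^-))\Big).
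\]
The \emph{positive atoms} of $x$ are $P_x(0)$ and the numbers $P_x(\tau)$, $\tau\in J_x$. Its \emph{negative atoms} are the numbers $P_x(\tau^-)$, $\tau\in J_x$.
\end{definition}

There are at most $d$ positive and at most $d-1$ negative atoms, and $g^{(j)}(x)=\kappa_x(s\mapsto s_+^j)$.

\begin{lemma}\label{lem:cont}
Each $g^{(j)}$ is continuous on $E$.
\end{lemma}

\begin{proof}
For $0\le\tau<1$ we have $\lfloor v_c(w)+\tau\rfloor\le M-1$. Hence
\[
P_x(1^-)\le y-M^p+(M^p-1)<0 .
\]
Put $\psi(s)=s_+^j$, so that $\psi(P_x(1^-))=0$. Between its jumps, $P_x$ is affine with slope $-M^p$. Applying the fundamental theorem of calculus on each piece and summing, we obtain
\[
g^{(j)}(x)=M^p\int_0^1\psi'(P_x(\tau))\,d\tau ,
\]
where we set $\psi'(0)=0$. Let $x_i\to x=(y,w)$. For all but finitely many $\tau$, no $v_c(w)+\tau$ is an integer and $P_x(\tau)\ne0$. For these $\tau$ we have $\psi'(P_{x_i}(\tau))\to\psi'(P_x(\tau))$. The integrands are uniformly bounded, so $g^{(j)}(x_i)\to g^{(j)}(x)$.
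\end{proof}

\begin{example}
Let $d=2$, $p=1$ and $Mw=\ell+\theta$, with $\ell$ an integer and $0<\theta<1$. Put $s=y+\ell-M(1-\theta)$. Then
\[
g^{(j)}(y,w)=(y+\ell)^j-s_+^j+(s+1)_+^j .
\]
For small $\theta$ both $s$ and $s+1$ are negative, and only $(y+\ell)^j$ remains. As $\theta\to1$, the atom $s$ reaches $y+\ell$ and cancels it. What remains is $(y+\ell+1)^j$, the initial value in the next cell.
\end{example}

\begin{lemma}\label{lem:newton}
Let $x_1,\dots,x_a$ and $x'_1,\dots,x'_b$ be points of $E$ with $a,b\le N$ and $\sum_n g(x_n)=\sum_n g(x'_n)$. Then
\[
\sum_{n=1}^a\kappa_{x_n}(\psi)=\sum_{n=1}^b\kappa_{x'_n}(\psi)
\]
for every function $\psi$ that vanishes on $(-\infty,0]$.
\end{lemma}

\begin{proof}
Let $A$ be the multiset formed by the positive atoms of the $x_n$ and the negative atoms of the $x'_n$. Let $A'$ be formed by the positive atoms of the $x'_n$ and the negative atoms of the $x_n$. Each has at most $m=dN+(d-1)N$ entries. Replace every entry $s$ by $s_+$, and add zeros until both multisets have exactly $m$ entries. This changes no sum of a function that vanishes on $(-\infty,0]$.

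By hypothesis, $A$ and $A'$ now have the same power sums of orders $1,\dots,m$. By Newton's identities they are the roots of the same monic polynomial, so $A=A'$. Summing $\psi$ over both multisets and rearranging gives the claim.
\end{proof}

The next lemma shows that the atoms of $x$ retain its position up to an error $O(d/M)$.

\begin{lemma}\label{lem:read}
Let $\varphi:\R^{1+p}\to\R$ be $1$-Lipschitz for $\|\cdot\|_\infty$ and vanish outside $(0,1)^{1+p}$. Then there is a function $\psi:\R\to\R$, vanishing on $(-\infty,0]$, such that
\[
|\kappa_x(\psi)-\varphi(x)|\le\frac{d+1}{M}\qquad\text{for all }x\in E .
\]
\end{lemma}

\begin{proof}
Number the coordinates $0,\dots,p$. Let $\tilde\varphi$ agree with $\varphi$ on $[0,1]^p\times\R$ and have period $1$ in each of the coordinates $0,\dots,p-1$. It is well defined because $\varphi$ vanishes on the boundary of $[0,1]^p\times\R$. It is $1$-Lipschitz on each translate of this set, and hence on $\R^{1+p}$. Define
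\[
\psi(s)=\tilde\varphi\left(s,\frac sM,\frac s{M^2},\dots,\frac s{M^p}\right).
\]
For $s\le0$ the last argument is nonpositive, so $\psi(s)=0$.

We first bound the jump terms. Let $1\le c\le p$. Adding $M^{c-1}$ to $s$ changes the arguments $0,\dots,c-1$ by integers, and the other arguments by at most $1/M$. Therefore
\[
|\psi(s+M^{c-1})-\psi(s)|\le 1/M\qquad\text{for all }s\in\R .
\]
The jumps of $P_x$ consist of at most $d-1$ such shifts in total, some of which may occur at the same time. Hence $|\kappa_x(\psi)-\psi(P_x(0))|\le(d-1)/M$.

Next write $s=P_x(0)=y+\sum_cM^{c-1}\ell_c$, where $\ell_c=\lfloor v_c(w)\rfloor\in\{0,\dots,M-1\}$. For $0\le i\le p$ put
\[
z_i=M^{-i}\Big(y+\sum_{c=1}^iM^{c-1}\ell_c\Big).
\]
Then $s/M^i-z_i$ is an integer, and it is zero for $i=p$. Thus $\psi(s)=\tilde\varphi(z)$. Moreover $z_0=y$, and $\ell_i/M\le z_i<(\ell_i+1)/M$ for $i\ge1$. It follows that $\tilde\varphi(z)=\varphi(z)$ and, by \eqref{eq:v}, that $\|z-x\|_\infty\le2/M$. So $|\psi(P_x(0))-\varphi(x)|\le2/M$. Adding the two estimates proves the lemma.
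\end{proof}

\begin{corollary}\label{cor:match}
Assume the hypotheses of Lemma~\ref{lem:newton}. If $M>8(d+1)N$, then $a=b$. Whenever $a=b\ge1$, there is a permutation $\pi$ with
\[
\frac1a\sum_{n=1}^a\|x_n-x'_{\pi(n)}\|_\infty\le\frac{2(d+1)}M .
\]
\end{corollary}

\begin{proof}
Let $\varphi$ be $1$-Lipschitz on $E$ with $|\varphi|\le1/4$. Set $\varphi=0$ outside $(0,1)^{1+p}$. By \eqref{eq:normal} the function is still $1$-Lipschitz, so it extends to a $1$-Lipschitz function on $\R^{1+p}$. Lemmas~\ref{lem:newton} and~\ref{lem:read} give
\begin{align}
\left|\sum_{n=1}^a\varphi(x_n)-\sum_{n=1}^b\varphi(x'_n)\right|\le\frac{(a+b)(d+1)}M .
\label{eq:dual}
\end{align}
Taking $\varphi=1/4$ on $E$ proves the first claim.

Now let $a=b$. Then constants cancel in \eqref{eq:dual}. Since $E$ has diameter at most $1/2$, the inequality holds for every $1$-Lipschitz $\varphi$ on $E$. By Kantorovich--Rubinstein duality and Birkhoff's theorem on doubly stochastic matrices, the supremum of its left side over these $\varphi$ equals $\min_\pi\sum_n\|x_n-x'_{\pi(n)}\|_\infty$.
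\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put each $E_k$ in the form \eqref{eq:normal}, and let $g_k$ be the encoder \eqref{eq:spse} with resolution $M$. The map
\[
Z(\x)=\Big(\sum_ng_1(x_{1,n}),\ \cdots,\ \sum_ng_K(x_{K,n})\Big)
\]
is continuous by Lemma~\ref{lem:cont}. Suppose that $\x,\x'\in X$ and $Z(\x)=Z(\x')$. By Corollary~\ref{cor:match}, after permuting $\x'$ within its groups we have $\|\x-\x'\|_\infty\le\max_k2(d_k+1)N_k/M$. The function $f$ is invariant and uniformly continuous. So we can fix $M$ such that $Z(\x)=Z(\x')$ implies $|f(\x)-f(\x')|<\epsilon/3$.

The pairs with $|f(\x)-f(\x')|\ge\epsilon/3$ form a compact set. Hence there is $\eta>0$ such that
\[
\|Z(\x)-Z(\x')\|<\eta\quad\Longrightarrow\quad|f(\x)-f(\x')|<\epsilon/3 .
\]
Cover $Z(X)$ by finitely many open balls of radius $\eta$ with centers $Z(\x^i)$, and let $\{\chi_i\}$ be a subordinate partition of unity on $Z(X)$. Then $h_0=\sum_if(\x^i)\chi_i$ satisfies $|f-h_0\circ Z|<\epsilon/3$ on $X$.

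By the Stone--Weierstrass theorem there is a polynomial $h$ within $\epsilon/3$ of $h_0$ on $Z(X)$. Finally, return to the original coordinates of $E_k$, in which $g_k$ is still continuous, and approximate $g_k$ uniformly by a polynomial map. As $h$ is uniformly continuous on bounded sets, a close enough approximation changes $h\circ Z$ by less than $\epsilon/3$.
\end{proof}

\section{The Lower Bounds}\label{app:lower}

Let $\mathrm{SP}^N(E)$ be the space of $N$-element multisets in $E$, that is, $E^N$ modulo permutations.

\begin{definition}[Test Families]
A \emph{test family of order $R$} is a compact metric space $S$ with a continuous involution $s\mapsto-s$ and a continuous map $\Xi:S\to\mathrm{SP}^N(E)$, such that $\Xi(s)\ne\Xi(-s)$ for all $s$, and every continuous odd map $S\to\R^m$ with $m<R$ has a zero.
\end{definition}

The following lemma uses spare inputs as labels, an idea of \citet{syed2026}.

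\begin{lemma}\label{lem:label}
If $K\ge2$ and there is a test family of order $R$ in $\mathrm{SP}^N(E)$, then universality forces $m\ge R$. For $K=1$ the same conclusion follows from a test family in $\mathrm{SP}^{N-1}(E')$, where $E'\subset E$ and $E\setminus E'$ is infinite.
\end{lemma}

\begin{proof}
Cover $S$ by finitely many closed sets $S_i$ so small that $\Xi(S_i)\cap\Xi(-S_i)=\emptyset$. Choose distinct labels $\lambda_i$. If $K\ge2$, a label is a choice of multisets for all the other groups. If $K=1$, it is one further element, taken from $E\setminus E'$. Let $X^\pm\subset X$ consist of all orderings of the inputs formed by $\Xi(\pm s)$ and $\lambda_i$, for some $i$ and some $s\in S_i$. Such an input determines its label, so $X^+$ and $X^-$ are disjoint compact invariant sets. The function
\[
f=\frac{\mathrm{dist}(\cdot,X^-)}{\mathrm{dist}(\cdot,X^-)+\mathrm{dist}(\cdot,X^+)}
\]
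is continuous and partially permutation invariant.

Suppose $m<R$, and let $g:E\to\R^m$ be any continuous encoder for our group. The odd map $s\mapsto\sum_{x\in\Xi(s)}g(x)-\sum_{x\in\Xi(-s)}g(x)$ vanishes at some $s$, which lies in some $S_i$. So \eqref{eq:model} takes the same value at a point where $f=1$ and at a point where $f=0$. Its error is at least $1/2$.
\end{proof}

\begin{definition}[Probes]
An \emph{$(n,a)$-probe} in $E$ is a continuous map $\sigma$ from the closed unit ball of $\R^a$ to $\mathrm{SP}^n(E)$ such that $\sigma(u)\ne\sigma(-u)$ for $u\ne0$.
\end{definition}

By the Borsuk--Ulam theorem, an $(N,a)$-probe restricts to a test family of order $a$ on the unit sphere. Probes of types $(n,a)$ and $(n',a')$ in disjoint subsets of $E$ combine, by union of multisets, to a probe of type $(n+n',a+a')$.

\begin{lemma}\label{lem:probe}
The space $[0,1]^i\times T^j$ has a $(1,i+2j)$-probe. For $d\ge3$, the cube $[0,1]^d$ has a $(2,d+5)$-probe.
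\end{lemma}

\begin{proof}
Identify $\R^2$ with the vectors $u\in\R^3$ of sum zero, and let $\mu$ be the median coordinate of $u$. Then $\sigma(u)=\frac12(u-\mu\mathbf 1)_+$ lies in $T$ for $\|u\|_2\le1$. Also $\sigma(u)-\sigma(-u)=\frac12(u-\mu\mathbf 1)$, which is nonzero for $u\ne0$. Using this map in each tripod and $u\mapsto(1+u)/2$ in each interval proves the first claim.

Next identify $\R^5$ with the traceless symmetric $3\times3$ matrices $A$, and let $\lambda$ be the middle eigenvalue of $A$. The positive part $\Pi(A)$ of $A-\lambda I$ depends continuously on $A$ and has rank at most one. So $\Pi(A)=bb^\top$ for a pair $\{b,-b\}\subset\R^3\subset\R^d$ that depends continuously on $A$. For $z\in\R^d$ put $\sigma(z,A)=\{z+b,z-b\}$. This multiset determines $z$ and $\Pi(A)$. Since $\Pi(A)-\Pi(-A)=A-\lambda I\ne0$ for $A\ne0$, rescaling into the cube gives a probe.
\end{proof}

We now let the locations of the probes move. Let $C_q(r)$ be the space of $r$-element subsets of $\R^q$, and let $\xi$ be the rank $r$ vector bundle over it whose fiber over a set $C$ is $\R^C$. Write $\mathsf w$ for the total Stiefel--Whitney class. We use the following result \citep{chisholm1979}; see also \citet{bcclz2021}. If $q\ge2$ is a power of two, then
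\begin{align}
\mathsf w(\xi)^q=1,\quad\text{and $\mathsf w(\xi)^{-1}$ is nonzero in degree }(q-1)(r-\beta(r)).
\label{eq:chisholm}
\end{align}

\begin{lemma}\label{lem:twist}
Let $q$ be a power of two with $2\le q\le d$. Suppose that $[0,1]^d$ has an $(n,a)$-probe $\sigma$ with $a\equiv1\pmod q$. Then, for every $r\ge1$, there is a test family in $\mathrm{SP}^{nr}([0,1]^d)$ of order $ar+(q-1)(r-\beta(r))$.
\end{lemma}

\begin{proof}
Put $i=(q-1)(r-\beta(r))$, and let $\zeta$ be the sum of $a$ copies of $\xi$. By \eqref{eq:chisholm}, $\mathsf w(\zeta)=\mathsf w(\xi)$, so the degree $i$ part $\bar{\mathsf w}_i$ of $\mathsf w(\zeta)^{-1}$ is nonzero. It is detected by a singular cycle, and thus stays nonzero on some compact polyhedron $L\subset C_q(r)$.

Let $S$ be the unit sphere bundle of $\zeta$ over $L$, with the antipodal involution on fibers. A point of $S$ is a set $C\in L$ together with vectors $u_c\in\R^a$, $c\in C$, satisfying $\sum_c\|u_c\|_2^2=1$. Regard $\R^q$ as a subspace of $\R^d$, and let $\Xi$ send this point to the union of the multisets $c+\rho\,\sigma(u_c)$. By compactness of $L$, we can fix $\rho>0$ such that the cubes $c+\rho[0,1]^d$, $c\in C$, are disjoint for every $C\in L$. Then $\Xi(s)\ne\Xi(-s)$. One rescaling puts all these multisets in $[0,1]^d$.

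Suppose that an odd map $S\to\R^m$ has no zero. It induces a map from the projective bundle $S/\pm$ to $\R P^{m-1}$. Hence $t^m=0$, where $t\in H^1(S/\pm;\mathbb F_2)$ is the class of the double cover. By the Leray--Hirsch theorem, $H^*(S/\pm;\mathbb F_2)$ is free over $H^*(L;\mathbb F_2)$ on $1,t,\dots,t^{ar-1}$, with the relation $t^{ar}=\sum_{j\ge1}\mathsf w_j(\zeta)t^{ar-j}$. By this relation, the coefficients of $t^{ar-1}$ in $t^{ar-1},t^{ar},t^{ar+1},\dots$ satisfy the recursion that defines $\mathsf w(\zeta)^{-1}$. So the coefficient of $t^{ar-1}$ in $t^{ar-1+i}$ is $\bar{\mathsf w}_i\ne0$. Therefore $m\ge ar+i$.
\end{proof}

\noindent\textbf{Proof of Theorems~\ref{thm:cylinder} and~\ref{thm:cube}}
\begin{proof}
By Lemma~\ref{lem:label}, it suffices to construct test families of the stated orders. All probes come from Lemma~\ref{lem:probe}.

The set $[0,1]\times T^{d-1}$ contains $N$ disjoint copies of itself, each with a $(1,2d-1)$-probe. Combining them gives order $(2d-1)N$. In the same way, $N$ disjoint copies of $T^d$ give order $2dN$, and $N$ disjoint subcubes of $[0,1]^d$ give order $dN$.

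For $d=3$, combine $\lfloor N/2\rfloor$ probes of type $(2,8)$, and one of type $(1,3)$ if $N$ is odd. The order is $4N$ for even $N$ and $4N-1$ for odd $N$.

For $d=4$ we may assume $N\ge2$. Apply Lemma~\ref{lem:twist} with $q=4$, the $(2,9)$-probe and $r=\lfloor N/2\rfloor$, and add one fixed element if $N$ is odd. The order is $12r-3\beta(r)\ge6N-3\beta(N)-3$.

For $d=2^s+1$, apply Lemma~\ref{lem:twist} with $q=d-1$, the $(1,d)$-probe and $r=N$. The order is $dN+(d-2)(N-\beta(N))$, as required.

If $K=1$, carry out the same constructions with $N-1$ elements. To leave infinitely many points of $E$ free, use only half of one interval factor, or only $N-1$ of the copies of $T^d$.
\end{proof}

\end{document}
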